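# Reusing the data reverses the robustness of the conditional permutation and randomization tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conditional permutation test (CPT) and the conditional randomization test (CRT) both need a model for $X|Z$. When this model is estimated on independent data, the CPT is known to be at least as robust as the CRT in the worst case. We ask whether this remains true when the model is fitted to the data being tested, and find that the order is reversed. In a Gaussian linear model with known variance and $k$ fitted coefficients, the CRT controls Type I error in finite samples for every convex statistic, every $k\le n$ and every level below $1/2$. The CPT can fail even for the sample covariance. We find its limiting Type I error, which tends to one when $\sqrt n\ll k\ll n$, and show that a biased variance estimate removes the failure. Over all statistics and designs, the CPT inflates the level by a factor of exact order $\sqrt k\,2^{k/2}$, exponentially more than the CRT can. A bound $C^k$ holds in every log-concave exponential family.

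## 1 Introduction

A model for $X|Z$ makes it possible to test $H_0:X\perp\!\!\!\perp Y|Z$ with an arbitrary statistic. The CRT of Candès et al. (2018) uses the model to draw new values of $X$. The CPT of Berrett, Wang, Barber and Samworth (2020) uses it to rearrange the observed values. A main argument for the CPT is robustness: Berrett et al. proved that, if the model is estimated independently of the test data, the worst-case excess Type I error of the CPT is no larger than that of the CRT.

In applications, however, the model is usually fitted to the same sample that is then tested (Niu et al., 2024). Berrett et al. simulated this practice, found it somewhat conservative, and left its theory open. This suggests a question that does not seem to have been considered. *Is permuting still safer than resampling once the data are reused?*

We show that it is not. A model fitted in sample produces copies that are more dispersed than the data. For the CRT with a convex statistic, this can only help. The CPT cannot change the dispersion of the observed values, and it turns the discrepancy into a bias.

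### 1.1 Summary of contributions

Our first result is that reuse causes no inflation for the CRT with any quasi-convex statistic, in the Gaussian linear model with known variance (Theorem 1). No condition is placed on the dimension, the design or the response.

Our second result gives the limiting distribution of the CPT p-value for the covariance and correlation statistics, whenever $k=o(n)$ (Theorem 2). The test is conservative below an explicit threshold for $k/\sqrt n$, and invalid above it. The same formula identifies a repair.

Finally, we determine the worst-case inflation factor of the CPT up to a universal constant, and separate it exponentially from that of the CRT (Theorem 3). We then bound this factor, uniformly in $n$, for all log-concave exponential families (Theorem 4).

## 2 Background

We observe $(X_i,Y_i,Z_i)$, $i=1,\dots,n$, collected as $\mathbf X,\mathbf Y,\mathbf Z$. Throughout, $H_0$ holds and the parametric model for $X|Z$ is correct. Probabilities are conditional on $\mathbf Y,\mathbf Z$, except in Section 4 and its proof.

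### 2.1 The two tests with a fitted model

Let $\widehat Q$ be the fitted law of the vector $\mathbf X$, with density $\widehat q$. A CRT copy is a draw $\mathbf X'\sim\widehat Q$. A CPT copy is $\mathbf X'=\mathbf X_\pi$, where the permutation $\pi$ has probability proportional to $\widehat q(\mathbf X_\pi)$. Equivalently, it is a draw from $\widehat Q$ conditioned on the observed order statistics. For a Borel statistic $T$, which may depend on $\mathbf Y,\mathbf Z$, the p-value is
$$p=\mathbb P\{T(\mathbf X')\ge T(\mathbf X)\mid \mathbf X,\mathbf Y,\mathbf Z\}.$$

Bounds for $p$ transfer to the usual Monte Carlo p-value $p_M$ computed from $M$ conditionally i.i.d. copies. Indeed, $\mathbb P\{p_M\le\alpha\}=\mathbb E g(p)$, where $g(t)=\mathbb P\{1+\mathrm{Binomial}(M,t)\le\alpha(M+1)\}$ is nonincreasing and $\int_0^1g\le\alpha$. Hence, if $\mathbb P\{p\le t\}\le Ct$ for all $t$, then $\mathbb P\{p_M\le\alpha\}\le C\alpha$. If the hypothesis holds only for $t<1/2$, then for $\alpha<1/2$ we add $g(1/2)\le e^{-2M(1/2-\alpha)^2}$ to the bound.

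Our main model is
$$\mathbf X\sim\mathcal N(\mathbf Z\beta,\sigma^2I_n),\qquad \mathbf Z\in\mathbb R^{n\times k}\text{ of rank }k.\tag{1}$$
Let $H$ be the projection onto the column space of $\mathbf Z$. Write $\widehat\mu=H\mathbf X$, $\mathbf e=\mathbf X-\widehat\mu$ and $\mathrm{RSS}=\|\mathbf e\|^2$. The fitted law is $\widehat Q=\mathcal N(\widehat\mu,\widehat\sigma^2I_n)$, where $\widehat\sigma$ is either the true $\sigma$ or a function of RSS.

### 2.2 Earlier work on estimated models

For an independent fit, Berrett et al. (2020) bound the excess Type I error of both tests by a total variation distance, and show that the CRT can attain the bound. Their ordering also holds at each separate level. The CPT is a level-$\alpha$ test of $\widehat Q$ against the true law. If the likelihood ratio has no atoms, the CRT using it as a statistic is the most powerful such test. Zhang, Chen and Leng (2026) give total variation bounds that incorporate external data. For an in-sample fit of (1), however, the distance between $\widehat Q$ and the true law does not vanish.

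The closest work on reuse is Niu et al. (2024). They prove asymptotic double robustness of the distilled CRT of Liu et al. (2022). They also show that shrinkage can invalidate that test, and remark that least squares can make it conservative. Asymptotic conservativeness of plug-in p-values, for asymptotically normal statistics in fixed dimension, was established by Robins, van der Vaart and Ventura (2000). These results do not give finite-sample guarantees, and they do not cover the CPT.

One can instead change the test by conditioning on a sufficient statistic, either exactly (Huang and Janson, 2020) or approximately (Barber and Janson, 2022). Barber and Janson also show by simulation that plug-in resampling in (1) can be invalid for a ratio statistic. Some restriction on $T$ is therefore needed in our first theorem.

## 3 The CRT is valid for convex statistics

We call $T$ *quasi-convex* if $\{\mathbf x:T(\mathbf x)<t\}$ is convex for every $t$. Examples include the absolute sample covariance with $\mathbf Y$, the distilled statistic $|\langle\mathbf x-\widehat\mu,\mathbf w\rangle|$ with any weights $\mathbf w=\mathbf w(\mathbf Y,\mathbf Z)$, positive semidefinite quadratic forms, and maxima of any number of these.

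**Theorem 1.** *Assume (1). Run the CRT with a quasi-convex statistic, which may also depend on $\widehat\mu$ and $\widehat\sigma$. Let $\alpha<1/2$.*

*(a) If $\widehat\sigma=\sigma$, then $\mathbb P\{p\le\alpha\}\le\alpha$.*

*(b) If $n>k$ and $\widehat\sigma^2=\mathrm{RSS}/d$ for a constant $d>0$, then $\mathbb P\{p\le\alpha\}\le\alpha/\mathbb P\{\chi^2_{n-k}\ge d\}$.*

*Proof.* Let $G\sim\mathcal N(0,I_n)$, and let $K$ be a convex Borel set. We use the central section inequality of Dadush et al. (2019):
$$\mathbb P\{G\in K\}>1/2\quad\Longrightarrow\quad\mathbb P\{(I-H)G\in K\}\ge\mathbb P\{G\in K\}.\tag{2}$$
For completeness, here is a derivation. For $a$ in the range of $H$, let $F(a)=\mathbb P\{a+(I-H)G\in K\}$. By Ehrhard's (1983) inequality, $\Phi^{-1}\circ F$ is concave on $\{F>0\}$. Suppose that $F(a)+F(-a)>1$. If either term equals one, then $F(0)=1$. Otherwise, write $F(\pm a)=\Phi(c\pm h)$ with $c>0$. Then
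$$F(0)\ge\Phi(c)\ge\tfrac12\{\Phi(c+h)+\Phi(c-h)\}.$$
Thus $\frac12\{F(a)+F(-a)\}\le\max\{F(0),\frac12\}$ for every $a$. Averaging over $a=HG$ gives (2).

Now condition on the data and take $K=\{g:T(\widehat\mu+\widehat\sigma g)<T(\mathbf X)\}$. If $p<1/2$, then (2) gives
$$p\ge\mathbb P\{(I-H)G\notin K\}.$$
In case (a), $\widehat\mu+\sigma(I-H)G$ has the true law of $\mathbf X$ given $\widehat\mu$. The right side is therefore a valid p-value conditional on $\widehat\mu$, which proves (a).

In case (b), $p<1/2$ also forces $0\in K$, since otherwise $K$ would lie in a half-space of measure $1/2$. Write $(I-H)G=R\Theta$, where $R^2\sim\chi^2_{n-k}$ is independent of the direction $\Theta$. If $\sqrt d\,\Theta\notin K$ and $R^2\ge d$, then $R\Theta\notin K$ by convexity. Hence
$$p\ge\mathbb P\{\chi^2_{n-k}\ge d\}\cdot\mathbb P\{\sqrt d\,\Theta\notin K\}.$$
The last factor is a valid p-value, because $\widehat\mu+\sqrt{\mathrm{RSS}}\,\Theta$ has the true law of $\mathbf X$ given $(\widehat\mu,\mathrm{RSS})$. ∎

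Part (a) holds with equality for $T(\mathbf x)=\langle\mathbf x,\mathbf w\rangle$ when $\mathbf w\ne0$ and $H\mathbf w=0$. If instead $H\mathbf w=\mathbf w$, then $p\equiv1/2$, so the restriction on $\alpha$ is necessary. In part (b), the unbiased choice $d=n-k$ gives a factor tending to 2 as $n-k\to\infty$. Taking $d$ to be the $\delta$-quantile of $\chi^2_{n-k}$ gives the factor $1/(1-\delta)$.

### 3.1 Should the labeled data be held out?

Suppose that $\sigma$ is known and an unlabeled sample with design $\mathbf Z_{\rm u}$ is available. If we fit $\beta$ on that sample alone and use $T(\mathbf x)=\langle\mathbf x,\mathbf w\rangle$, the Type I error of the CRT is
$$1-\Phi\big(z_\alpha/\sqrt{1+t}\big),\qquad t=\frac{\mathbf w^\top\mathbf Z(\mathbf Z_{\rm u}^\top\mathbf Z_{\rm u})^{-1}\mathbf Z^\top\mathbf w}{\|\mathbf w\|^2},$$
where $z_\alpha=\Phi^{-1}(1-\alpha)$. For $0<\alpha<1/2$, this exceeds $\alpha$ whenever $\mathbf Z^\top\mathbf w\ne0$.

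If we fit on both samples together, Theorem 1 applies to the pooled data, with a statistic that ignores the unlabeled coordinates. Including the test data in the fit thus restores validity, for every unlabeled sample size.

## 4 The CPT with the covariance statistic

Permutations preserve the sample mean and variance. Hence $|\mathrm{Cov}(\mathbf X,\mathbf Y)|$ and $|\mathrm{Corr}(\mathbf X,\mathbf Y)|$ define the same CPT. We study this test for i.i.d. data of the form simulated by Berrett et al. (2020):
$$Z\sim\mathcal N(0,I_k),\qquad X=\beta^\top Z+\varepsilon,\qquad Y=(\lambda\beta+a)^\top Z+\eta.\tag{3}$$
Here $a\perp\beta$, and $\varepsilon,\eta$ are independent standard normal errors. The numbers $\tau=\|\beta\|>0$, $\omega=\|a\|$ and $\lambda\ne0$ stay fixed as $n\to\infty$. Put $\gamma=\tau^2/(1+2\tau^2)$.

**Theorem 2.** *Assume (3) with $k=o(n)$. Let $\widehat\sigma^2$ be a function of RSS that tends to 1 in probability. Then the CPT p-value for the absolute covariance or correlation satisfies*
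$$p=1-\Phi\left(\frac{G_n+|\lambda|\gamma\sqrt n\,(\widehat\sigma^2-\mathrm{RSS}/n)}{\sqrt{1+\omega^2+\lambda^2\gamma}}\right)+o_p(1),\tag{4}$$
*where $G_n\sim\mathcal N(0,1)$ is independent of $(\mathbf X,\mathbf Z)$. In particular, if $\widehat\sigma^2=1$ and $k/\sqrt n\to\kappa\in[0,\infty]$, then for $\alpha\in(0,1)$,*
$$\mathbb P\{p\le\alpha\}\to1-\Phi\left(\frac{z_\alpha\sqrt{1+\omega^2+\lambda^2\gamma}-|\lambda|\gamma\kappa}{\sqrt{1+2\lambda^2\gamma^2}}\right).\tag{5}$$

This theorem and the remaining ones are proved in Appendix A.

Take $\alpha<1/2$. Since $2\gamma<1$, the limit (5) is below $\alpha$ at $\kappa=0$. It then increases to one. For example, with $\lambda=\tau=1$, $\omega=0$ and $\alpha=0.05$, it is about $0.04$, $0.13$ and $0.42$ at $\kappa=0$, $2$ and $5$.

When $\sqrt n\ll k\ll n$, the CPT therefore rejects a true null with probability tending to one. With the same data, the same fitted model and the same covariance statistic, the CRT has level at most $\alpha$ for every $n$.

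**Source of the bias.** Informally, a draw from $\mathcal N(\widehat\mu,I_n)$ has squared norm about $\|\widehat\mu\|^2+n$, whereas $\|\mathbf X\|^2$ is smaller by about $k$. A CPT copy must have the smaller norm. The proof shows that this lowers its inner product with $\widehat\mu$ by about $\gamma k$, against fluctuations of order $\sqrt n$. The copies are then less confounded than the data.

**A repair.** The shift in (4) vanishes for the maximum likelihood estimate $\widehat\sigma^2=\mathrm{RSS}/n$. With this choice, the test is asymptotically conservative throughout $k=o(n)$. The unbiased estimate $\mathrm{RSS}/(n-k)$ does not help, since it gives $\sqrt n(\widehat\sigma^2-\mathrm{RSS}/n)\to\kappa$. In this setting the CPT should use the biased estimate even when the true variance is known.

## 5 Worst-case robustness

We now allow arbitrary statistics. The function $T$ is fixed before $\mathbf X$ is seen, although it may refit any model to its argument.

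**Theorem 3.** *Assume (1) with $\widehat\sigma=\sigma$.*

*(a) For every design, statistic and level, the CPT satisfies*
$$\mathbb P\{p\le\alpha\}\le\sqrt{2\pi(k+4)}\;2^{k/2}\,\alpha.$$

*(b) For each $k\ge2$, there exist $n,\mathbf Z,\beta,T$ and $\alpha>0$ for which the CPT satisfies*
$$\mathbb P\{p\le\alpha\}\ge0.1\sqrt k\;2^{k/2}\,\alpha.$$

*(c) By comparison, the CRT always satisfies $\mathbb P\{p\le\alpha\}\le5\sqrt k\,(4/3)^{k/2}\alpha$.*

For $k\ge20$, the CPT in (b) has larger Type I error than the CRT can have with any statistic at the same level. The ratio grows at least as fast as $(3/2)^{k/2}/50$. As explained in Section 2.2, this cannot happen with an independent fit.

### 5.1 Does the bound require a Gaussian model?

Part (a) also gives the CPT a guarantee under reuse: its inflation factor depends only on the number of fitted parameters. This holds much more generally.

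**Theorem 4.** *Suppose that, given $\mathbf Z$, the model for $\mathbf X$ is a full exponential family with densities proportional to $e^{\theta\cdot S(\mathbf x)}$, and that $S(\mathbf X)$ has a log-concave Lebesgue density on $\mathbb R^k$. Fit $\theta$ by maximum likelihood on $\mathbf X$. Then the CPT satisfies*
$$\mathbb P\{p\le\alpha\}\le C^k\alpha$$
*for every statistic and level, where $C$ is a universal constant.*

The theorem covers conditional densities proportional to $\exp\{xz^\top\theta-h(x)\}$, for any known convex $h$ and any full-rank design. It also covers (1) with unknown variance when $n\ge k+2$, with $k+1$ parameters. The proof applies unchanged if the order statistics are replaced by any other conditioning statistic. By Theorem 3(b), exponential dependence on $k$ is unavoidable.

## 6 Discussion

Which of the two tests is more robust depends on where the model was fitted. Conditioning on the order statistics protects against errors in an independent fit. Under reuse, it removes the extra dispersion that protects the CRT.

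Our results have several limits. They assume a correct parametric family, and they concern conditionally i.i.d. copies rather than a Markov chain stopped after a few steps. Theorem 1 does not cover the CRT with the correlation statistic, which is not quasi-convex. Theorem 2 does not cover $k$ proportional to $n$, the regime of the smallest samples simulated by Berrett et al. (2020). The bounds of Section 5 are informative only when $k$ is small relative to $\log(1/\alpha)$, and the example in Theorem 3(b) uses a very small level.

It would be especially useful to have a version of Theorem 1 for logistic models, where conditioning on the sufficient statistic can leave no randomness at all.

## A Proofs

### A.1 Proving the limit for the covariance statistic

For $u,v\in\mathbb R^n$ of norm $\sqrt n$, define
$$P_b(\pi)\propto e^{b\langle u_\pi,v\rangle},\qquad F(b)=\log\frac1{n!}\sum_\pi e^{b\langle u_\pi,v\rangle}.$$
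For $b>0$, let $c=c(b)\in(0,1)$ solve $b=c/(1-c^2)$, and put $f(b)=\frac12\log(1-c^2)+bc$. Then
$$f'(b)=c,\qquad f''(b)=\frac{(1-c^2)^2}{1+c^2}.$$

We first study $F$ for an i.i.d. Gaussian sample. The second moment calculation below comes from the broken sample problem (Bai and Hsing, 2005). Harchaoui, Liu and Pal (2024) use related expansions for weighted permutations.

**Lemma 1.** *Let $(U_i,V_i)$ be i.i.d. standard bivariate normal pairs with correlation $\rho_n\to\rho\in(0,1)$. Set $u=\sqrt n\,U/\|U\|$, $v=\sqrt n\,V/\|V\|$ and $b_*=\rho/(1-\rho^2)$. For any $\delta_n\to0$ and $\epsilon>0$, the following quantities tend to zero in probability, uniformly over $|b-b_*|\le\delta_n$:*

*(i) $F(b)-nf(b)-\{F(b_*)-nf(b_*)\}$;*

*(ii) the probability, for independent $\pi,\pi'\sim P_b$, that $\langle u,u_\pi\rangle/n$ or $\langle u_\pi,u_{\pi'}\rangle/n$ differs from $\rho^2$ by more than $\epsilon$.*

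*Proof.* Write $\mathbb E_0$ for expectation when $U$ and $V$ are independent. Define the likelihood ratios
$$R_c(U,V)=(1-c^2)^{-n/2}\exp\left\{\frac{2c\langle U,V\rangle-c^2(\|U\|^2+\|V\|^2)}{2(1-c^2)}\right\},\qquad L_c=\frac1{n!}\sum_\pi R_c(U_\pi,V).$$
By Mehler's formula, $L_c=\sum_{\ell\ge0}c^\ell J_\ell(U,V)$, where $J_\ell$ is the kernel of the projection onto symmetric Hermite polynomials of total degree $\ell$. These kernels are orthogonal under $\mathbb E_0$. Moreover, $\mathbb E_0J_\ell^2$ is the rank of the projection, namely the number of partitions of $\ell$ into at most $n$ parts.

Partition numbers grow subexponentially. Therefore $\mathbb E_0L_c^2$ and $\mathbb E_0(\partial_cL_c)^2$ are bounded, uniformly in $n$ and locally uniformly in $|c|<1$. For any $h$ invariant under permutations of $U$, we have $\mathbb Eh=\mathbb E_0[L_{\rho_n}h]$. Thus, for small $\delta$,
$$\mathbb E\frac1{L_{\rho_n}}=1,\qquad\mathbb E\sup_{|c-\rho_n|\le\delta}\left|\frac{L_c}{L_{\rho_n}}-1\right|\le\int_{\rho_n-\delta}^{\rho_n+\delta}\mathbb E_0|\partial_cL_c|\,dc=O(\delta).\tag{6}$$

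*Part (i).* Put $A=\|U\|\|V\|/n$ and $B=(\|U\|^2+\|V\|^2)/(2n)$. Both $n(A-1)^2$ and $n(B-A)$ are $O_p(1)$. The definitions give
$$F(Ab)=\log L_{c(b)}+nf(b)+n(B-1)bf'(b).$$
By Taylor's theorem, for some $\tilde b$ between $b$ and $Ab$,
$$F(Ab)-nf(Ab)=\log L_{c(b)}+n(B-A)bf'(b)-\tfrac12n(A-1)^2b^2f''(\tilde b).$$
On a shrinking neighborhood of $b_*$, each term on the right has oscillation $o_p(1)$. For the first term this follows from (6), and for the others from continuity. Since $A\to1$ in probability, (i) follows.

*Part (ii).* Let $s=\rho_n^2$ and $t=\langle u,u_\pi\rangle/n$. The event $\mathcal E=\{|\|U\|^2/n-1|\le n^{-1/4}\}$ has probability tending to one. On this event, uniformly in $\pi$ and for $s'$ near $s$,
$$\frac1n\log R_{s'}(U,U_\pi)=-\frac12\log(1-s'^2)+\frac{s't-s'^2}{1-s'^2}+o(1).$$
The main term has derivative $(1+s'^2)(t-s')/(1-s'^2)^2$ in $s'$. Hence, for small $\epsilon$ and large $n$, the inequality $|t-s|>\epsilon$ implies
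$$R_s(U,U_\pi)\le e^{-n\epsilon^2/3}\{R_{s+\epsilon}(U,U_\pi)+R_{s-\epsilon}(U,U_\pi)\}.$$

Integrating $R_c(U,V)R_c(U_\pi,V)$ over a standard Gaussian $V$ gives $R_{c^2}(U,U_\pi)$. In particular, the average over $\pi$ of $\mathbb E_0R_{c^2}(U,U_\pi)$ equals $\mathbb E_0L_c^2=O(1)$. With $b_n=A\rho_n/(1-\rho_n^2)$, we obtain
$$\mathbb E\big[1_{\mathcal E}L_{\rho_n}P_{b_n}\{|t-s|>\epsilon\}\big]=\frac1{n!}\sum_\pi\mathbb E_0\big[1_{\mathcal E}1_{\{|t-s|>\epsilon\}}R_s(U,U_\pi)\big]=O(e^{-n\epsilon^2/3}).$$
By (6), it follows that $P_{b_n}\{|t-s|>\epsilon\}=O_p(e^{-n\epsilon^2/3})$.

Now $P_{b_n}$ is the CPT distribution for the true model of $U|V$. Thus $U,U_\pi,U_{\pi'}$ are i.i.d. given $V$ and the order statistics of $U$. Since $\mathcal E$ and $L_{\rho_n}$ depend only on these conditioning variables, the same bound holds for $\langle u_\pi,u_{\pi'}\rangle/n$.

Finally, $|\langle u_\pi,v\rangle|\le n$ implies $P_b\le e^{2n|b-b_n|}P_{b_n}$. This factor is $e^{o_p(n)}$, which proves (ii). ∎

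*Proof of Theorem 2.* Replacing $Y$ by $-Y$ if necessary, assume $\lambda>0$. Limits of random quantities below are in probability. Put
$$m=\frac{\|\widehat\mu\|^2}n\to\tau^2,\qquad s=\frac{\mathrm{RSS}}n\to1,\qquad u=\frac{\sqrt n\,\mathbf X}{\|\mathbf X\|},\qquad v=\frac{\sqrt n\,\widehat\mu}{\|\widehat\mu\|}.$$

**Step 1: transferring the lemma.** Take $\rho_n^2=(n\tau^2+k)/(n+n\tau^2)$, so that $\rho^2=\tau^2/(1+\tau^2)$. Both here and in Lemma 1, the law of $(u,v)$ is invariant under simultaneous orthogonal transformations. Its conditional law given the angle $\phi$ between $u$ and $v$ is therefore the same in the two models.

In the regression model, $\phi$ is acute and $\tan^2\phi=\mathrm{RSS}/\|\widehat\mu\|^2$, where $\mathrm{RSS}\sim\chi^2_{n-k}$ is independent of $\widehat\mu$. In the model of the lemma,
$$\cot\phi=\frac{\rho_n\|V\|/\sqrt{1-\rho_n^2}+G}{\chi_{n-1}},$$
with $G\sim\mathcal N(0,1)$, $\|V\|$ and $\chi_{n-1}$ independent. This angle is acute with probability tending to one.

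In both cases, consider
$$\sqrt n\left\{\log\tan^2\phi-\log\frac{1-\rho_n^2}{\rho_n^2}\right\}.$$
It is the sum of $\sqrt n\log(\chi_d^2/d)$, with $d/n\to1$, and an independent asymptotically normal variable. The first summand converges to $\mathcal N(0,2)$ in total variation, by Stirling's formula and Scheffé's lemma. The sum thus converges in total variation to a nondegenerate normal law in each model. Consequently the two laws of $(u,v)$ are contiguous, and Lemma 1 holds for the present $(u,v)$.

**Step 2: the component along $\widehat\mu$.** The CPT draws $\pi$ from $P_b$, with
$$b=\sqrt{m(m+s)}/\widehat\sigma^2\to b_*.$$
By Lemma 1(i), for each real $h$,
$$F(b+h/\sqrt n)-F(b)-h\sqrt n\,c(b)\to h^2f''(b_*)/2.$$
The left side is the conditional log moment generating function of $\{\langle u_\pi,v\rangle-nc(b)\}/\sqrt n$. Also $\langle\mathbf X_\pi,\widehat\mu\rangle=\widehat\sigma^2b\langle u_\pi,v\rangle$, and $b_*^2f''(b_*)=\gamma$. Setting $m'=\widehat\sigma^2bc(b)\to\tau^2$, we conclude that
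$$\xi_1(\pi)=\frac{\langle\mathbf X_\pi,\widehat\mu\rangle-nm'}{\sqrt{n\gamma}}$$
is conditionally asymptotically standard normal.

The identity $bc+(bc)^2=b^2$ gives $\widehat\sigma^2m'+m'^2=m(m+s)$. Therefore
$$m-m'=\frac{m(\widehat\sigma^2-s)}{\widehat\sigma^2+m+m'}=\{\gamma+o_p(1)\}(\widehat\sigma^2-s).\tag{7}$$

**Step 3: the remaining components.** Let the superscript $\perp$ denote projection onto the orthogonal complement of $\widehat\mu$ and $\mathbf e$. For two conditionally independent CPT permutations, Lemma 1(ii) and Step 2 show that
$$\langle\mathbf X_\pi,\mathbf X\rangle/n,\qquad\langle\mathbf X_\pi,\mathbf X_{\pi'}\rangle/n,\qquad\langle\mathbf X_\pi,\widehat\mu\rangle/n$$
all tend to $\tau^2$. It follows that
$$\langle\mathbf X_\pi,\mathbf e\rangle/n\to0,\qquad\|\mathbf X_\pi^\perp\|^2/n\to1,\qquad\langle\mathbf X_\pi^\perp,\mathbf X_{\pi'}^\perp\rangle/n\to0.\tag{8}$$

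Decompose
$$\mathbf Y=\lambda_n\widehat\mu+G_n\frac{\mathbf e}{\|\mathbf e\|}+\mathbf Y^\perp.$$
Since $\mathbf Z^\top\mathbf e=0$, we have $G_n=\langle\boldsymbol\eta,\mathbf e\rangle/\|\mathbf e\|$. This is standard normal and independent of $(\mathbf X,\mathbf Z)$. Since $\|\widehat\mu-\mathbf Z\beta\|^2=o_p(n)$, we also have $\lambda_n\to\lambda$ and $\|\mathbf Y^\perp\|^2/n\to1+\omega^2$.

By orthogonal invariance, given $(\mathbf X,\widehat\mu,\pi,\pi')$, the direction of $\mathbf Y^\perp$ is uniform in its $(n-2)$-dimensional subspace. Put $\xi_2(\pi)=\langle\mathbf X_\pi,\mathbf Y^\perp\rangle/\|\mathbf Y^\perp\|$. By (8) and Step 2,
$$(\xi_1(\pi),\xi_2(\pi),\xi_1(\pi'),\xi_2(\pi'))\Rightarrow\mathcal N(0,I_4).$$
We now use Hoeffding's (1952) two-copy argument. For bounded continuous $h$, the conditional expectation of $h(\xi_1,\xi_2)$ given all the data has mean tending to the Gaussian value, and variance tending to zero. Hence the conditional law of $(\xi_1,\xi_2)$ converges to $\mathcal N(0,I_2)$ in probability.

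Combining (7), (8) and $\langle\mathbf X,\widehat\mu\rangle=nm$ gives
$$\frac{\langle\mathbf X_\pi-\mathbf X,\mathbf Y\rangle}{\sqrt n}=\lambda\sqrt\gamma\,\xi_1+\sqrt{1+\omega^2}\,\xi_2-G_n-\{\lambda\gamma+o_p(1)\}\sqrt n(\widehat\sigma^2-s)+o_p(1).$$
The sample covariances of $\mathbf X$ and $\mathbf X_\pi$ with $\mathbf Y$ both tend to $\lambda\tau^2>0$. Up to $o_p(1)$, then, $p$ is the conditional probability that the last display is nonnegative.

This proves (4). The multiplicative $o_p(1)$ error is harmless, because $\Phi(g+(1+\epsilon)x)-\Phi(g+x)\to0$ as $\epsilon\to0$, uniformly over all $x$ and bounded $g$. Finally, $\sqrt n(1-s)-k/\sqrt n\Rightarrow\mathcal N(0,2)$, which gives (5). ∎

### A.2 Proving the Gaussian worst-case bounds

*Proof of Theorem 3.* We may assume $\sigma=1$ and $\mathbf Z^\top\mathbf Z=I_k$. Put $S(\mathbf x)=\mathbf Z^\top\mathbf x-\beta$, so that $S=S(\mathbf X)\sim\mathcal N(0,I_k)$.

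Let $P_o$ be the true law of $\mathbf X$ given its order statistics, with expectation $\mathbb E_o$. For the CRT, let $P_o$ be the unconditioned law. With $\Psi(u)=\mathbb E_oe^{u\cdot S}$, the p-value at $\mathbf x$ is
$$p(\mathbf x)=\int1\{T(\mathbf x')\ge T(\mathbf x)\}\frac{e^{S(\mathbf x)\cdot S(\mathbf x')}}{\Psi(S(\mathbf x))}\,P_o(d\mathbf x').$$

Let $\nu$ be the image under $S$ of $P_o$ restricted to $\{p\le\alpha\}$, and write $|\nu|$ for its mass. Integrate $p\le\alpha$ over this set, and restrict $\mathbf x'$ to the same set. Every pair is ordered by $T$ in at least one direction, so
$$\iint\frac{e^{u\cdot w}}{\max\{\Psi(u),\Psi(w)\}}\,\nu(du)\nu(dw)\le2\alpha|\nu|.\tag{9}$$
The same factor of two appears for posterior predictive p-values (Meng, 1994).

To bound the left side from below, expand $e^{u\cdot w}=\sum_ju^jw^j/j!$ over multi-indices. For $h(u)=\sum_jh_ju^j$ and a complex measure $\zeta$, Cauchy–Schwarz gives
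$$\left|\int h\,d\zeta\right|^2\le\|h\|_*^2\iint e^{u\cdot w}\zeta(du)\bar\zeta(dw),\qquad\|h\|_*^2=\sum_jj!\,|h_j|^2.\tag{10}$$
The expansions converge absolutely if $\|h\|_*<\infty$ and $\int e^{\|u\|^2/2}d|\zeta|<\infty$, which holds in both applications below. Direct expansion gives
$$\|e^{z\cdot u}\|_*^2=e^{\|z\|^2}\quad(z\in\mathbb C^k),\qquad\|e^{z\|u\|^2/2}\|_*^2=(1-|z|^2)^{-k/2}\quad(z\in\mathbb C,\ |z|<1).$$
We also use $e^{-|t|}=\mathbb Ee^{i\xi t}$, where $\xi$ is standard Cauchy.

**Part (a).** For $s\in\mathbb R^k$, define
$$\nu_s(du)=\frac{e^{u\cdot s}}{\Psi(u)}\nu(du),\qquad\mathcal J(s)=\iint e^{u\cdot w-\max\{u\cdot s,\,w\cdot s\}}\nu_s(du)\nu_s(dw).$$
Then $\mathbb E_o|\nu_S|=|\nu|$. Since $\mathbb E_o\min\{e^{u\cdot S},e^{w\cdot S}\}\le\min\{\Psi(u),\Psi(w)\}$, inequality (9) gives $\mathbb E_o\mathcal J(S)\le2\alpha|\nu|$.

The exponent in $\mathcal J(s)$ equals
$$(u-s/2)\cdot(w-s/2)-\|s\|^2/4-|(u-w)\cdot s|/2.$$
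Represent the last term using $\xi$. Then apply (10) in the variable $a=u-s/2$, with $\zeta=e^{i\xi a\cdot s/2}\nu_s$ and $h(a)=e^{-i\xi a\cdot s/2}$. Writing $t=\|s\|^2/4$, we get
$$\mathcal J(s)\ge|\nu_s|^2e^{-t}\,\mathbb Ee^{-t\xi^2}=|\nu_s|^2\operatorname{erfc}(\sqrt t)\ge\frac{|\nu_s|^2e^{-t}}{\sqrt{\pi(t+2)}}.$$
The last step is the standard lower bound on the Gaussian tail. Cauchy–Schwarz now yields
$$|\nu|^2=(\mathbb E_o|\nu_S|)^2\le2\alpha|\nu|\;\mathbb E_o\Big[e^{\|S\|^2/4}\sqrt{\pi(\|S\|^2/4+2)}\Big].$$
Cancel $|\nu|$ and average over the order statistics. By a Gaussian change of scale and Jensen's inequality,
$$\mathbb P\{p\le\alpha\}\le2\alpha\,2^{k/2}\,\mathbb E\sqrt{\pi(\chi_k^2/2+2)}\le\sqrt{2\pi(k+4)}\,2^{k/2}\alpha.$$

**Part (b).** We construct a design in which $k$ observations nearly determine the fit but cannot be permuted.

Let $d=k-1$, $n=k+m$ and $\epsilon\in(0,1)$. Let $O$ be a $k\times k$ orthogonal matrix whose first column has distinct nonzero entries. Let $B\in\mathbb R^{m\times d}$ have orthonormal, centered columns with entries $\pm m^{-1/2}$. Hadamard matrices provide such $B$ for arbitrarily large $m$. Set
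$$\mathbf Z=\begin{pmatrix}O\,\mathrm{diag}(1,\sqrt{1-\epsilon}\,I_d)\\ (\,0\quad\sqrt\epsilon\,B\,)\end{pmatrix},\qquad\beta=(L,0,\dots,0)^\top.$$

The last $d$ coordinates of $\mathbf Z^\top\mathbf X$ are $W+V$, where $W\sim\mathcal N(0,(1-\epsilon)I_d)$ comes from the first $k$ rows and $V\sim\mathcal N(0,\epsilon I_d)$ from the others. These are independent linear functions of $\mathbf X$, and they are unaffected by $L$. Our statistic will depend only on $(W,V)$.

Hold the noise fixed and let $L\to\infty$. Every permutation that moves one of the first $k$ entries has CPT probability tending to zero. Thus $p$ converges to
$$\tilde p=\frac{\mathbb E_\pi\big[e^{(W+V)\cdot V_\pi}1\{T(W,V_\pi)\ge T(W,V)\}\big]}{\mathbb E_\pi e^{(W+V)\cdot V_\pi}},$$
where $\pi$ is uniform on the last $m$ entries and $V_\pi$ is $V$ recomputed after permuting. Since $\mathbb E_\pi V_\pi=0$, the denominator is at least one.

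Fix $R>0$. For $0<\|w\|\le R$ and integers $0\le j\le\|w\|$, define
$$v_j(w)=-\frac w2+\left(\frac j{\|w\|}-\frac12\right)\frac w{\|w\|}.$$
These points satisfy
$$(w+v_j)\cdot v_i\le-\|w\|^2/4+1/4-(j-i)/2.\tag{11}$$
Let $\mathcal B_j(w)$ be the ball centered at $v_j(w)$ with $\mathcal N(0,\epsilon I_d)$-measure $\alpha e^{\|w\|^2/4}/4$. The radii tend to zero uniformly as $\alpha\to0$. Fix $\alpha$ so small that, for each $w$, the balls are disjoint and (11) holds throughout them with $0.3$ in place of the constant $1/4$.

Set $T(w,v)=1/(j+1)$ if $v\in\mathcal B_j(w)$, and $T=0$ otherwise. As $m\to\infty$, the permutation central limit theorem (Hoeffding, 1951) shows that the conditional law of $V_\pi$ tends to $\mathcal N(0,\epsilon I_d)$ in probability. Since the limit has a density, this convergence is uniform over balls. On $\{T>0\}$, therefore,
$$\tilde p\le\frac{\alpha e^{0.3}}{4(1-e^{-1/2})}+o_p(1)\le0.9\alpha+o_p(1).$$
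Consequently,
$$\liminf_{m\to\infty}\liminf_{L\to\infty}\frac{\mathbb P\{p\le\alpha\}}\alpha\ge\frac{\mathbb P\{T>0\}}\alpha\ge\frac14\,\mathbb E\big[\|W\|e^{\|W\|^2/4};\ \|W\|\le R\big].$$
As $\epsilon\to0$ and $R\to\infty$, the right side tends to $\frac14 2^{k/2}\,\mathbb E\chi_d$. Since $\mathbb E\chi_d\ge\sqrt{2d/\pi}\ge\sqrt{k/\pi}$ and $1/(4\sqrt\pi)>0.1$, part (b) follows.

**Part (c).** Now $\Psi(u)=e^{\|u\|^2/2}$, so the kernel in (9) is
$$e^{u\cdot w}\,\mathbb E\exp\{-(1-i\xi)\|u\|^2/4-(1+i\xi)\|w\|^2/4\}.$$
For $\xi^2<3$, apply (10) with $h(u)=e^{(1-i\xi)\|u\|^2/4}$ and $\zeta=h^{-1}\nu$. Other values of $\xi$ contribute nonnegatively. This gives
$$2\alpha\ge|\nu|\,(3/4)^{k/2}\,\mathbb E(1-\xi^2/3)_+^{k/2}.$$
Restricting to $|\xi|\le k^{-1/2}$ bounds the expectation below by $\sqrt{2/3}/(2\sqrt k)$, which proves (c). ∎

### A.3 Proving the bound for log-concave families

Write $a\lesssim b$ if $a\le C^kb$ for a universal $C$. Let $|K|$ denote volume and $K^\circ$ the polar body. We use four classical facts in $\mathbb R^k$:

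- Marginals of log-concave functions are log-concave (Prékopa's theorem).
- A log-concave density $g$ with mean zero satisfies $\sup g\le e^kg(0)$ (Fradelizi, 1997).
- A convex body satisfies $|K-K|\le4^k|K|$ (the Rogers–Shephard inequality).
- A symmetric convex body satisfies $k^{-k}\lesssim|K||K^\circ|\lesssim k^{-k}$ (Bourgain and Milman, 1987, and Santaló's inequality).

*Proof of Theorem 4.* Take the true parameter to be zero. Let $f_\theta(s)=f(s)e^{\theta\cdot s-\psi(\theta)}$ be the density of $S$, and let $\Omega$ be the interior of its support. Log-concave densities have exponential tails, so the natural parameter space is open. Hence the maximum likelihood estimate $\theta(s)$ exists for $s\in\Omega$, and $f_{\theta(s)}$ has mean $s$. Define
$$N(s)=\max_\theta f_\theta(s),\qquad I(s)=\log\frac{N(s)}{f(s)},$$
$$D(y,x)=\log\frac{N(y)}{f_{\theta(x)}(y)}=I(y)-I(x)-\theta(x)\cdot(y-x).$$
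The function $I$ is convex with gradient $\theta(\cdot)$, so $D(\cdot,x)$ is nonnegative and convex.

**Step 1: two neighborhoods.** Fix $m\in\Omega$. Let $g=f_{\theta(m)}(m+\cdot)$ and $\Lambda_m(u)=\log\int e^{u\cdot a}g(a)\,da$. The Legendre transform of $\Lambda_m$ is $D(m+\cdot,m)$. We construct symmetric convex sets $A_m$ and $P_m$ such that
$$|A_m|\gtrsim1/N(m),\qquad g(a)\ge e^{-3k}N(m)\ \text{ and }\ D(m+a,m)\le6k\quad(a\in A_m),\tag{12}$$
$$|P_m|\gtrsim N(m),\qquad\Lambda_m(u)\le4k\quad(u\in P_m).\tag{13}$$
Estimates of this kind appear in Milman and Pajor (2000) and Klartag and Milman (2012). The entropy argument below follows an idea of Huang et al. (2022).

The function $J(z)=\int\sqrt{g(z+a)g(z-a)}\,da$ is log-concave. The average of two independent draws from $g$ has a density $q$ with mean zero, and $q\le2^kgJ$ by log-concavity. Jensen's inequality gives
$$\log J(0)\ge\int q\log J\ge\int q\log(q/g)-k\log2\ge-k\log2.$$

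Let $K=\{a:\sqrt{g(a)g(-a)}\ge e^{-k}g(0)\}$. The corresponding level set at height $e^{-t}g(0)$ lies in $\max\{1,t/k\}K$. Integrating over levels,
$$2^{-k}\le J(0)\le g(0)|K|(1+k!/k^k)\le2g(0)|K|.$$
Fradelizi's inequality gives $g\ge e^{-3k}g(0)$ on $K$. Take $A_m=K/2$. For $a\in A_m$ and any $u$, symmetry of $A_m$ gives
$$e^{\Lambda_m(u)-u\cdot a}\ge\int_{A_m}e^{u\cdot b}g(a+b)\,db\ge e^{-3k}2^{-2k-1}\ge e^{-6k}.$$
This proves (12).

Next let $K'=\{g\ge e^{-k}g(0)\}$, with gauge $\|\cdot\|_{K'}$. Then $|K'|\le e^k/g(0)$. Log-concavity and Fradelizi's inequality give $g(a)\le g(0)e^{2k-k\|a\|_{K'}}$. For $u$ in $P_m=(k/2)(K'-K')^\circ$, we have $u\cdot a\le k\|a\|_{K'}/2$, so
$$e^{\Lambda_m(u)}\le g(0)e^{2k}\,k!\,(2/k)^k|K'|\le e^{4k}.$$
The volume bound in (13) follows from the Rogers–Shephard and Bourgain–Milman inequalities.

**Step 2: an envelope for nearby fits.** Let
$$\Theta_b(m)=\{\theta:f_\theta(m)\ge e^{-bk}N(m)\}=\theta(m)+\{\Lambda_m\le bk\}.$$
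We claim that
$$\int\sup_{\theta\in\Theta_3(m)}f_\theta(s)\,ds\lesssim1.\tag{14}$$
By (12) and Legendre duality, $\{\Lambda_m\le14k\}\subseteq20kA_m^\circ$. Santaló's inequality thus gives $|\Theta_{14}(m)|\lesssim N(m)$.

Take $\theta\in\Theta_3(m)$, and let $x$ be the mean of $f_\theta$. For $u\in P_x$, (13) gives $f_{\theta+u}f_{\theta-u}\ge e^{-8k}f_\theta^2$. Evaluating at $m$ and using $f_{\theta-u}(m)\le N(m)$ shows that $\theta+P_x\subseteq\Theta_{14}(m)$. The arithmetic–geometric mean inequality, averaged over $u\in P_x$, now yields
$$f_\theta(s)\le\frac{e^{4k}}{|P_x|}\int_{\Theta_{14}(m)}f_t(s)\,dt.$$
Moreover, $|P_x|\gtrsim N(x)\ge e^{-k}f_\theta(m)\gtrsim N(m)$. Taking the supremum over $\theta$ and integrating in $s$ proves (14).

**Step 3: a covering.** Define
$$B_m=\{x\in\Omega:\ m-x\in A_x/2,\ \ \theta(x)\cdot(m-x)\le0\}.$$
For $x\in B_m$, convexity and (12) give $D(m,x)\le3k$. Hence $\theta(x)\in\Theta_3(m)$ and $I(x)\ge I(m)-3k$.

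Suppose also that $y\in B_m$, and write $m=y+a/2$ with $a\in A_y$. For $\varphi=D(\cdot,x)$, we have
$$\varphi(y)+\tfrac12\nabla\varphi(y)\cdot a\le\varphi(m)\le3k,\qquad0\le\varphi(y+a)\le\varphi(y)+\nabla\varphi(y)\cdot a+6k.$$
Together these imply $D(y,x)\le12k$. Therefore
$$f_{\theta(x)}(y)/f(y)=e^{I(y)-D(y,x)}\ge e^{I(m)-15k}\qquad(x,y\in B_m).\tag{15}$$

For fixed $x$, the set $\{m:x\in B_m\}$ contains half of $x+A_x/2$. On that set, $N(m)\ge f_{\theta(x)}(m)\ge e^{-3k}N(x)$. Thus
$$\int_\Omega1\{x\in B_m\}N(m)\,dm\gtrsim1.\tag{16}$$

**Step 4: the rejection probability.** Let $P_o$ be the true law of $\mathbf X$ given its order statistics, and put
$$E_m=\mathbb E_o\sup_{\theta\in\Theta_3(m)}\frac{f_\theta(S)}{f(S)}.$$
The CPT law at $\mathbf x$ is $P_o$ reweighted by $f_{\theta(S(\mathbf x))}(S)/f(S)$ and normalized. If $p(\mathbf x)\le\alpha$ and $S(\mathbf x)\in B_m$, then (15) gives
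$$P_o\{T\ge T(\mathbf x),\ S\in B_m\}\le\alpha e^{15k-I(m)}E_m.$$
Among such $\mathbf x$, choose one minimizing $T$, or a sequence decreasing to the infimum. We obtain the same bound for $P_o\{p\le\alpha,\ S\in B_m\}$. Averaging over the order statistics and using (14),
$$\mathbb P\{p\le\alpha,\ S\in B_m\}\lesssim\alpha e^{-I(m)}.$$
Finally, by (16) and Fubini's theorem,
$$\mathbb P\{p\le\alpha\}\lesssim\int_\Omega\mathbb P\{p\le\alpha,\ S\in B_m\}N(m)\,dm\lesssim\alpha\int_\Omega f(m)\,dm=\alpha.\qquad∎$$
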